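# Sharp limits of tube-MPC for nonholonomic and other control-affine systems with additive disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tube model predictive control (tube-MPC) pays for robustness with a tube around the nominal trajectory and with an input reserve that the planner may not use. We study how both must scale with a small disturbance bound $\eta$. The systems are smooth and control-affine, with independent input fields, polytopic input constraints and nominal states in a compact region. The controller may preview the nominal trajectory and vary its input arbitrarily fast.

For piecewise constant nominal inputs with a fixed dwell time, tube and reserve can both be $O(\eta)$ if and only if the linearization, extended by the Lie brackets of the unsaturated input directions, is stabilizable along every nominal trajectory. Otherwise one of them is at least of order $\eta^{1/2}$. For arbitrary nominal inputs, linear scaling requires stabilizability of the ordinary linearization in the interior of the region. For driftless strongly bracket generating systems, we determine up to constants the largest tolerable disturbance as a function of tube radius, reserve and dwell time, when the reserve is small and not below the radius. For the full pose of a unicycle, the optimal common size of tube and reserve is of order $\eta$ with a dwell time and $\eta^{2/3}$ without one.

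*Keywords:* Robust control; Model predictive control (MPC); Nonholonomic systems; Constraint tightening; Fundamental limits.

## 1 Introduction

Tube-MPC plans a nominal trajectory under tightened constraints and keeps the perturbed state near it by an ancillary controller. For stabilizable linear systems, the tube and the tightening are proportional to the disturbance bound [2,3].

Nonlinear schemes obtain this scaling from incremental exponential stabilizability [4] or from control contraction metrics [5–7]. Others optimize tubes or disturbance feedback on-line [8,9]. These approaches give sufficient conditions. They do not tell whether a system that fails the conditions needs larger tubes or merely a different controller.

Nonholonomic robots are the basic example of such a failure, since their linearization at rest is not stabilizable. There are also obstructions to continuous stabilization [10] and to universal tracking [11]. Transverse functions give practical stabilization by oscillating motions [12], and nominal MPC can be stabilized by tailored costs [13–15]. These works do not determine the input reserve that robustness requires.

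Sun, Dai, Liu, Xia and Johansson [1] identified robust MPC for nonholonomic systems as an open problem and gave two schemes for the unicycle. Both control the position of a point ahead of the axle, but not the heading. Their tube scheme leaves the planner at most the fraction $1/\sqrt2$ of the input set, even as the disturbance vanishes. This raises the question of how much input, and how large a tube, must really be given up to control the whole state.

We address this question for smooth control-affine systems with independent input fields, polytopic inputs and a compact operating region. Let $\varepsilon$ be the tube radius, $\mu$ the relative input reserve, and $\delta$ the dwell time of the nominal input.

1. **Fixed dwell time.** We give a necessary and sufficient condition for $\varepsilon,\mu=O(\eta)$. If it fails, every controller needs $\max\{\varepsilon,\mu\}\ge c\sqrt\eta$ (Theorem 1). The condition holds for the unicycle. This gives full-pose tube-MPC without persistent excitation, in which the planner keeps the fraction $1-O(\eta)$ of the input set.
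2. **No dwell time.** Linear scaling follows from stabilizability of the ordinary linearizations, and it implies their stabilizability along all interior trajectories (Theorem 2).
3. **The sharp trade-off.** For $\varepsilon\le\mu\ll1$, no underactuated driftless system on a region with interior tolerates disturbances larger than a constant times
$$\min\{\varepsilon,\ \mu\delta+\varepsilon\sqrt\mu\,\}.$$
Strongly bracket generating systems attain this bound (Theorem 3).

Several ideas in the proofs come from earlier work. The condition in Theorem 1 uses Goh's condition [16], restricted to a face of the input set, and a compactness argument of Sacker–Sell type [17]. The converse statements parallel results on Lipschitz and Hölder shadowing for systems without inputs [18,19]. Generating brackets by fast loops is classical [20], as are variations by time reparametrization [22]. Lemma 2 adapts an argument of Haim-Kislev [21].

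Section 2 sets up the problem and two tools. Sections 3, 4 and 5 prove the three theorems. Section 6 applies them to robots, and Section 7 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ its supremum over the interval considered, and $\|\cdot\|_{BV}$ the supremum plus the total variation. For an interval $J$, $|J|$ is its length and $[\phi]_J$ is the increment of $\phi$ over it. $G^+$ is the pseudoinverse and $[g,g']=Dg'\,g-Dg\,g'$. For a skew form $\Omega$, the vector $\Omega a$ is defined by $(\Omega a)^{\mathrm T}b=\Omega(a,b)$, and $\Omega$ acts linearly on bivectors by $\Omega(a\wedge b)=\Omega(a,b)$. The positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on the system and the constraint sets unless stated otherwise. In Section 3 they may also depend on $\delta$.

## 2 Problem formulation and preliminaries

### 2.1 System and constraints

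Consider
$$\dot x=f(x)+G(x)u+d,\qquad \|d(t)\|\le\eta, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, the maps $f,G$ are $C^\infty$, and $G(x)$ has rank $m$ everywhere. Write $g_1,\dots,g_m$ for the columns of $G$, and $g_a=Ga$ for $a\in\mathbb R^m$.

Fix a compact set $\mathbb X\subset\mathbb R^n$ and a bounded polytope
$$\mathbb U=\{u:F_ju\le1\text{ for all }j\},\qquad |u|_{\mathbb U}=\max_jF_ju .$$
The *unsaturated directions* at $v\in\mathbb U$ form the subspace
$$L(v)=\{a:\ F_ja=0\text{ whenever }F_jv=1\}.$$
It is $\mathbb R^m$ in the interior of $\mathbb U$ and $\{0\}$ at a vertex.

### 2.2 Control objective

A *plan* is a solution of
$$\dot z=f(z)+G(z)v,\qquad z(t)\in\mathbb X,\quad v(t)\in\mathbb U,$$
on $[0,t_f]$ or $[0,\infty)$, with $v$ measurable. For $\delta>0$, it is a *$\delta$-plan* if $v$ is piecewise constant and its switching times are at least $\delta$ apart. Every plan is a $0$-plan. Put $e=x-z$ and $\zeta=u-v$.

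**Definition 1.** The bound $\eta$ is *tolerable* for $(\varepsilon,\mu,\delta)$ if, for every $\delta$-plan, some causal controller that knows the plan ensures
$$\|e(t)\|\le\varepsilon,\qquad u(t)\in(1+\mu)\mathbb U \tag{2}$$
throughout, from $e(0)=0$ and for all disturbances in (1). Let $\eta^*_\delta(\varepsilon,\mu)$ be the supremum of the tolerable bounds, and set
$$r_\delta(\eta)=\inf\{s>0:\ \eta^*_\delta(s,s)\ge\eta\}.$$

Thus $r_\delta(\eta)$ is the smallest common size of tube and reserve. Our upper bounds on $\eta_\delta^*$ use disturbances fixed in advance, so they also apply to controllers that know $d$.

**Remark 1.** In (2) the planner's set is fixed and the actuator set is enlarged. One may instead fix the actuator set and shrink the planner's set. For $f=0$, the two conventions differ only by rescaling time by $1+\mu$. For general $f$, our positive results cover both, through (8), and our negative results refer to (2).

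### 2.3 Preliminaries

Along a plan let $A(t)=D(f+g_{v(t)})(z(t))$. For bounded $u$ and $e$,
$$\dot e=Ae+G(z)\zeta+Dg_\zeta(z)e+d+O(\|e\|^2). \tag{3}$$
A *costate* is a nonzero solution of $\dot\lambda=-A^{\mathrm T}\lambda$. Define
$$p=G(z)^{\mathrm T}\lambda,\qquad \Omega_{z,\lambda}(a,b)=\lambda^{\mathrm T}[g_a,g_b](z),\qquad \beta_i=\lambda^{\mathrm T}[f,g_i](z).$$
Then
$$\dot p=\beta+\Omega_{z,\lambda}v. \tag{4}$$

**Definition 2.** A costate is *singular* if $p\equiv0$. It is *critical* if it is singular and $\Omega_{z,\lambda}$ vanishes on $L(v(t))\times L(v(t))$ for almost every $t$. It is *persistent* if it is defined and bounded on $[0,\infty)$.

The first lemma limits what any admissible input can do in the direction of a costate.

**Lemma 1.** *Let (2) hold with $\eta\le\varepsilon\le1$ and $\mu\le1$. Let $\lambda$ be a costate and $|J|\le1$.*

*(i) $\|\int_J\zeta\|\le C\varepsilon$.*

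*(ii) If $v$ is constant on $J$ and $\Omega_{z,\lambda}$ vanishes there on $L(v)\times L(v)$, then*
$$\Big|[\lambda^{\mathrm T}e]_J-\int_J(p^{\mathrm T}\zeta+\lambda^{\mathrm T}d)\Big|\le C\varepsilon(\varepsilon+\mu|J|)\|\lambda\|_\infty .$$

*(iii) Suppose $v$ has $k$ constant pieces on $J$, each equal to a vertex of $\mathbb U$. If $\hat p$ has bounded variation and $\hat p^{\mathrm T}v=\max_{a\in\mathbb U}\hat p^{\mathrm T}a$ almost everywhere, then*
$$[\lambda^{\mathrm T}e]_J\le\int_J\lambda^{\mathrm T}d+C\Big(\mu\|\hat p\|_\infty+\varepsilon\|p-\hat p\|_{BV}+\varepsilon(k\varepsilon+\mu)\|\lambda\|_\infty\Big).$$

**Proof.** Put $w=G^+(z)e$ and $\tilde e=e-G(z)w$. Both are $O(\varepsilon)$, and (3) gives $\dot w=\zeta+O(\varepsilon)$ and $\dot{\tilde e}=O(\varepsilon)$. This proves (i).

For (ii), normalize $\|\lambda\|_\infty=1$ and split $w=w_1+w_2$ along $L(v)\oplus L(v)^\perp$. Each row active at $v$ satisfies $F_j\zeta\le\mu$, so (i) gives $\int_J|F_j\zeta|\le2\mu|J|+C\varepsilon$. The active rows span $L(v)^\perp$, and $\mathbb U$ has finitely many faces. Hence
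$$\int_J\|\dot w_2\|\le C(\varepsilon+\mu|J|). \tag{5}$$

By (3), the quantity to be bounded is
$$\int_J\lambda^{\mathrm T}Dg_{\dot w}(\tilde e+g_w)+O(\varepsilon^2).$$
The coefficients are Lipschitz in time. After integration by parts, the term with $\tilde e$ contributes $O(\varepsilon^2)$. So does the part of $\lambda^{\mathrm T}Dg_{\dot w}g_w$ that is symmetric in $(w,\dot w)$. Since $\Omega(w_1,\dot w_1)=0$, the skew part is
$$\tfrac12\Omega(w,\dot w)=\tfrac12\Omega(w,\dot w_2)+\tfrac12\Omega(w_2,\dot w_1).$$
Integrating the last term by parts and using (5) proves (ii).

For (iii), note that $L(v)=\{0\}$, and sum (ii) over the pieces. The maximum condition gives $\hat p^{\mathrm T}\zeta\le\mu\,\hat p^{\mathrm T}v$. Integration by parts and (i) give $|\int_J(p-\hat p)^{\mathrm T}\zeta|\le C\varepsilon\|p-\hat p\|_{BV}$. ∎

The next lemma supplies plans to which (iii) applies. They use all their input to sweep area at the best possible rate.

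**Lemma 2.** *For every skew form $\Omega$ and every $\bar v\in\mathbb U$, there are $1$-periodic functions $v_*,p_*$ such that $v_*$ is piecewise constant, takes vertex values and has mean $\bar v$, while $p_*$ is Lipschitz and*
$$\dot p_*=\Omega(v_*-\bar v),\qquad p_*^{\mathrm T}v_*=\max_{a\in\mathbb U}p_*^{\mathrm T}a .$$

**Proof.** Consider finite lists of vertices $a_i$ of $\mathbb U-\bar v$, with durations $\tau_i\ge0$ such that $\sum\tau_i=1$ and $\sum\tau_ia_i=0$. We maximize
$$\mathcal A=\tfrac12\sum_{i<k}\tau_i\tau_k\,\Omega(a_i,a_k).$$
If $a_i=a_k$, then $\mathcal A$ is affine in $(\tau_i,\tau_k)$. One of these two entries can therefore absorb the duration of the other without decreasing $\mathcal A$. Lists without repetitions thus suffice, and the maximum over all lists is attained.

Let $\gamma:[0,1]\to\mathbb R^m$ be a maximizing polygon with $\gamma(0)=0$. Insert every vertex, with zero duration, at each corner and at both ends. If entry $i$ starts at time $t_i$, closedness gives $\partial\mathcal A/\partial\tau_i=\Omega(\gamma(t_i),a_i)$. The constraints are linear, so there are multipliers $q,H$ with
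$$(q+\Omega\gamma(t_i))^{\mathrm T}a_i\le H,$$
and equality holds when $\tau_i>0$.

Set $p_*=q+\Omega\gamma$ and $v_*=\bar v+\dot\gamma$. Every vertex $a$ of $\mathbb U-\bar v$ satisfies $p_*^{\mathrm T}a\le H$ at the corners. As $p_*$ is affine on edges, this holds at all times. On edge $i$, the value $p_*^{\mathrm T}a_i$ is constant and equal to $H$. Extend both functions periodically. ∎

## 3 Tube-MPC

In this section $\delta>0$ is fixed and $t_k=k\delta$. We describe a scheme and then show that it achieves linear scaling whenever any controller does.

Let $\mathbb X_{tube}$ be the set of points whose closed ball of radius $C_*\eta$ lies in $\mathbb X$, and let $\mathbb U_{tube}=(1-2C_*\eta)\mathbb U$. The constant $C_*$ is given by Theorem 1. The reference $(x_r,u_r)$ is a nominal solution in $\mathbb X_{tube}\times\mathbb U_{tube}$, with $u_r$ constant on sampling intervals. The horizon $T_p$ is a multiple of $\delta$.

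**Problem 1.** Starting from the nominal state $z(t_k)$, minimize
$$\int_{t_k}^{t_k+T_p}\big(\|z-x_r\|^2+\|v-u_r\|^2\big)\,dt$$
over inputs constant on sampling intervals. The constraints are the nominal dynamics, $z\in\mathbb X_{tube}$, $v\in\mathbb U_{tube}$ and $z(t_k+T_p)=x_r(t_k+T_p)$.

The ancillary controller treats the brackets of unsaturated directions as extra inputs. Choose an orthonormal basis of each of the finitely many spaces $L(v)$. Let $(a_\nu,b_\nu)$, $\nu=1,\dots,N$, list all pairs of distinct vectors from a common basis. Define
$$\sigma_\nu(v)=\min_j\frac{1-F_jv}{2\sqrt{(F_ja_\nu)^2+(F_jb_\nu)^2}},$$
omitting rows with zero denominator. This function is continuous, and it is positive exactly when $a_\nu,b_\nu\in L(v)$. Moreover, $v+2a\in\mathbb U$ for every $a$ in the plane of $a_\nu,b_\nu$ with $\|a\|\le\sigma_\nu(v)$. The *extended input matrix* is
$$E(z,v)=\big[\,G(z),\ \sigma_1(v)^2[g_{a_1},g_{b_1}](z),\ \dots,\ \sigma_N(v)^2[g_{a_N},g_{b_N}](z)\,\big].$$
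A costate is critical if and only if $E^{\mathrm T}\lambda=0$ almost everywhere.

The controller works on blocks of length $T$ with a gain $K$, both given by Lemma 3. Shift the current block to $[0,T]$, and let $\Phi(t)$ be the transition matrix of $A$ from $t$ to $T$. Put
$$W=\int_0^T\Phi EE^{\mathrm T}\Phi^{\mathrm T},\qquad \xi=(I+KW)^{-1}\Phi(0)e(0),\qquad y=-KE^{\mathrm T}\Phi^{\mathrm T}\xi . \tag{6}$$
Split $y=(y_0,y_1,\dots,y_N)$ with $y_0\in\mathbb R^m$. With $\rho=\|e(0)\|$, we have $\|y\|_\infty\le C_0\rho$ for a constant $C_0$.

The components $y_\nu$ are realized by a curve $w$ in $\mathbb R^m$, built as follows.

- Cut each interval on which $v$ is constant into cells of length $h=8\pi N^2C_0\rho$ and one shorter remainder. Set $w=0$ on the remainders.
- Divide each cell into $N$ equal slots.
- In slot $\nu$, let $w$ run at constant speed around a circle through the origin in the plane of $(a_\nu,b_\nu)$, and then around the negative of that curve. Give each circle the signed area $\frac12\sigma_\nu(v)^2\int_{\rm cell}y_\nu$.

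If $\rho=0$ or $N=0$, set $w=0$. The speed in slot $\nu$ is at most $2N\sigma_\nu\sqrt{2\pi C_0\rho/h}=\sigma_\nu$, so $v+2\dot w\in\mathbb U$. The curve $w$ is $O(\rho)$, vanishes at the ends of every cell, and has zero mean on it.

**Algorithm 1** (Tube-MPC).

1. Set $z(0)=x(0)$.
2. Generate the plan by solving Problem 1 at each $t_k$ and applying the first input to the nominal model. Keep this loop at least $T$ ahead of the plant.
3. At the start of each block, measure $e$ and compute $y$ and $w$.
4. Apply $u=v+y_0+\dot w$ during the block and return to step 3.

**Remark 2.** The nominal loop uses no measurement after time zero, so it can run ahead, as observed in [1]. Only the plan is sampled. The actual input oscillates with a period proportional to the error.

**Lemma 3.** *If no $\delta$-plan has a persistent critical costate, then $T$ and $K$ can be chosen so that, along every $\delta$-plan,*
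$$\Phi(0)e(0)+\int_0^T\Phi Ey=\xi,\qquad \|\xi\|\le\rho/4 .$$

**Proof.** On a bounded interval, any sequence of $\delta$-plans with normalized costates has a subsequence along which $v$ converges almost everywhere and $(z,\lambda)$ converges uniformly. The limit is a $\delta$-plan with a costate. Since $E$ is continuous, $\int\|E^{\mathrm T}\lambda\|^2$ converges as well.

There is a $T_1$ such that every critical costate on $[0,T_1]$ reaches twice its initial norm. Otherwise a diagonal limit would be a persistent critical costate. Iterating this fact and using $\|\dot\lambda\|\le C\|\lambda\|$, we find a $T$ such that $\|\lambda(T)\|\ge5\|\lambda(0)\|$ for every critical costate on $[0,T]$.

For some $K$, all costates on $[0,T]$ then satisfy
$$16\|\lambda(0)\|^2\le\|\lambda(T)\|^2+K\int_0^T\|E^{\mathrm T}\lambda\|^2 . \tag{7}$$
Indeed, counterexamples with $K\to\infty$ and $\|\lambda(0)\|=1$ would accumulate at a critical costate with $\|\lambda(T)\|\le4$.

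Since $\lambda(t)=\Phi(t)^{\mathrm T}\lambda(T)$, inequality (7) says that $16\,\Phi(0)\Phi(0)^{\mathrm T}\preceq I+KW$. Hence $\|(I+KW)^{-1/2}\Phi(0)\|\le1/4$, and $\|\xi\|\le\rho/4$. The identity follows from (6). ∎

Conversely, a persistent critical costate conserves $\lambda^{\mathrm T}e$ along $\dot e=Ae+Ey$ and so prevents stabilization. The hypothesis of Lemma 3 therefore means exactly that $(A,E)$ is stabilizable along every infinite $\delta$-plan.

**Lemma 4.** *Under the hypothesis of Lemma 3 and for small $\rho,\eta$, the input of step 4 gives $\|e\|_\infty\le C(\rho+\eta)$ on the block, and $\|e(T)\|\le\rho/2+C\eta$.*

**Proof.** Let $\tilde e=e-G(z)w$ and $s=\rho+\eta$. By (3),
$$\dot{\tilde e}=A\tilde e+Gy_0+(AG-\dot G)w+Dg_{\dot w}\tilde e+Dg_{\dot w}g_w+d+O(\rho\|e\|+\|e\|^2).$$
Grönwall's inequality shows that $e$, $\tilde e$ and $\dot{\tilde e}$ are $O(s)$.

Multiply by $\Phi$ and integrate over a cell. There $\Phi(AG-\dot G)$ is Lipschitz and $w$ has zero mean, so this term contributes $O(\rho^3)$. After integration by parts, the term $\Phi Dg_{\dot w}\tilde e$ contributes $O(\rho^2s)$.

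With frozen coefficients, the integral of $Dg_{\dot w}g_w$ around a loop in the plane of $(a_\nu,b_\nu)$ is its signed area times $[g_{a_\nu},g_{b_\nu}]$. Hence
$$\int_{\rm cell}\Phi\,Dg_{\dot w}g_w=\sum_\nu\int_{\rm cell}\Phi\,\sigma_\nu^2[g_{a_\nu},g_{b_\nu}]\,y_\nu+O(\rho^3).$$
There are $O(1/\rho)$ cells. There are at most $T/\delta+2$ remainders, on which the omitted bracket terms total $O(\rho^2)$. Summing and applying Lemma 3 gives $e(T)=\tilde e(T)=\xi+O(\eta+s^2)$, which proves the claim. ∎

**Theorem 1.** *Let $\delta>0$.*

*(i) Suppose no $\delta$-plan has a persistent critical costate. There are $c,C_*>0$ such that, along every $\delta$-plan and for $\|e(0)\|,\eta\le c$, the ancillary controller ensures*
$$\|e(t)\|\le\varrho(t),\qquad |u(t)|_{\mathbb U}\le\tfrac12\big(1+|v(t)|_{\mathbb U}\big)+\varrho(t), \tag{8}$$
*where $\varrho(t)=C_*(2^{-t/T}\|e(0)\|+\eta)$. In particular, $r_\delta(\eta)=O(\eta)$.*

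*(ii) Otherwise $\eta^*_\delta(\varepsilon,\mu)\le C\varepsilon(\varepsilon+\mu)$ for all small $\varepsilon,\mu$. In particular, $r_\delta(\eta)\ge c\sqrt\eta$ for small $\eta$.*

**Proof.** (i) Iterating Lemma 4 gives the bound on $e$. On the last incomplete block of a finite plan, use $u=v$. The input bound follows from $v+\dot w=\frac12v+\frac12(v+2\dot w)$, together with $v+2\dot w\in\mathbb U$ and $\|y_0\|\le C_0\rho$.

(ii) Let $\eta\le\varepsilon$ be tolerable. Take a persistent critical costate and set $d=\eta\lambda/\|\lambda\|$. A unit interval contains at most $2+1/\delta$ pieces of $v$, and on it $\|\lambda\|_\infty\le C\int\|\lambda\|$. Summing Lemma 1(ii) gives, for integer $t$,
$$\varepsilon\|\lambda(t)\|\ge\big(\eta-C\varepsilon(\varepsilon+\mu)\big)\int_0^t\|\lambda\| .$$
Every persistent costate satisfies
$$\|\lambda(t)\|\Big/\int_0^t\|\lambda\|\to0 . \tag{9}$$
This is clear if the integral diverges, and if it converges then $\lambda(t)\to0$. Hence $\eta\le C\varepsilon(\varepsilon+\mu)$.

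For small $\varepsilon,\mu$ this bound is below $\varepsilon$. Since tolerability is preserved when $\eta$ decreases, no $\eta>\varepsilon$ is tolerable either. ∎

**Corollary 1.** *In case (i), let $\eta$ be small and let Problem 1 be feasible at time zero. Under Algorithm 1 it remains feasible, the constraints $x(t)\in\mathbb X$ and $u(t)\in\mathbb U$ hold for all $t$, and $\limsup_{t\to\infty}\|x-x_r\|\le C_*\eta$.*

**Proof.** The shifted optimal input, continued by $u_r$, is feasible at the next sampling instant and adds no cost. This gives recursive feasibility and $\int_0^\infty\|z-x_r\|^2<\infty$. As $z-x_r$ is Lipschitz, it tends to zero. The remaining claims follow from (8) with $e(0)=0$. ∎

The condition of Theorem 1 can often be decided by a rank test.

**Corollary 2.** *For $z\in\mathbb X$ and $v\in\mathbb U$, let*
$$\mathcal R(z,v)=\operatorname{span}\big\{\operatorname{ad}^k_{f+g_v}g_i(z),\ \operatorname{ad}^k_{f+g_v}[g_a,g_b](z):\ k\ge0,\ i\le m,\ a,b\in L(v)\big\}.$$
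*If $\mathcal R=\mathbb R^n$ everywhere, case (i) holds for every $\delta>0$. Conversely, suppose $f=0$, $G$ is analytic and $\mathbb U=-\mathbb U$. If $\mathcal R(z,v)\ne\mathbb R^n$ for some $z\in\operatorname{int}\mathbb X$ and $v\in\mathbb U$, case (ii) holds for all small $\delta>0$.*

**Proof.** While $v$ is constant, the $k$th derivative of $\lambda^{\mathrm T}g$ is $\lambda^{\mathrm T}\operatorname{ad}^k_{f+g_v}g$ for any field $g$. A critical costate therefore annihilates $\mathcal R$, which proves the first claim.

For the converse, start the costate at an annihilator of $\mathcal R(z,v)$. By analyticity it is critical along a short arc with input $v$. The input $-v$ retraces both the state and the costate, and $L(-v)=L(v)$. Alternating $v$ and $-v$ gives a periodic critical costate. ∎

## 4 Tubes around arbitrary plans

Without a dwell time, the planner can replace an unsaturated input by a fast oscillation between vertices. The brackets then no longer secure linear scaling. Part (i) below is essentially the familiar sufficient condition, and part (ii) is its converse.

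**Theorem 2.** *(i) If no plan has a persistent singular costate, the conclusion of Theorem 1(i) holds for $\delta=0$, with $E=G$ and $w=0$.*

*(ii) If a plan that stays in $\operatorname{int}\mathbb X$ has a persistent singular costate, then $r_0(\eta)/\eta\to\infty$ as $\eta\to0$.*

**Proof.** (i) Repeat Lemmas 3 and 4 with $E=G$ and $w=0$. Weak-$*$ convergence of the inputs replaces almost everywhere convergence. This suffices because the state and costate equations are affine in $v$, and $E$ no longer depends on $v$.

(ii) Fix $\kappa\in(0,1)$. By (9), choose an integer $T$ and normalize the costate so that $\int_0^T\|\lambda\|=1$ and $\|\lambda(T)\|\le\kappa$. The constants below may depend on $T$ and $\lambda$. Write $\Omega=\Omega_{z,\lambda}$.

Given a small $\theta>0$, partition $[0,T]$ into finitely many intervals $J_i$. Choose step functions $\bar v$, with values in $\mathbb U$, and $\bar\Omega$ on this partition such that
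$$\int_0^T\|\bar v-v\|\le\theta,\qquad \|\bar\Omega-\Omega\|_\infty\le\theta .$$
On $J_i$, with left end $t_i$, apply Lemma 2 to $(\bar\Omega,\bar v)$ and set
$$v'(t)=v_*\Big(\frac{t-t_i}{h_i}\Big),\qquad \hat p(t)=h_i\,p_*\Big(\frac{t-t_i}{h_i}\Big),\qquad h_i=\frac{|J_i|}{M}.$$
As $M\to\infty$, $v'$ converges weakly to $\bar v$ and $\hat p$ converges uniformly to zero.

Fix $M$ large. The pair $(z',\lambda')$ driven by $v'$ from $(z(0),\lambda(0))$ is then within $O(\theta)$ of $(z,\lambda)$, so $(z',v')$ is a plan. Also $\|\hat p\|_\infty$ and the sum of the jumps of $\hat p$ are at most $\theta$.

Singularity and (4) give $\beta+\Omega v=0$. Therefore
$$\dot p'=\Omega(v'-v)+O(\theta),\qquad \dot{\hat p}=\bar\Omega(v'-\bar v).$$
Since $p'(0)=0$, it follows that $\|p'-\hat p\|_{BV}=O(\theta)$.

Let $\eta\le s$ be tolerable for $\varepsilon=\mu=s$, and take $d=-\eta\lambda'/\|\lambda'\|$. If $v'$ has $k$ pieces, summing Lemma 1(iii) over unit intervals gives
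$$\eta\,(1-O(\theta))\le s\,(\kappa+O(\theta))+O(ks^2).$$
Let $s\to0$, then $\theta\to0$, then $\kappa\to0$. This shows that $\min\{\eta_0^*(s,s),s\}/s\to0$, which proves the claim. ∎

## 5 The sharp trade-off for nonholonomic systems

From now on $f=0$, $m<n$, and $\mathbb X$ has nonempty interior. The system is *strongly bracket generating* at $z$ if $\Omega_{z,\ell}$ is nondegenerate for every $\ell\ne0$ with $G(z)^{\mathrm T}\ell=0$ [23].

Loops of radius $\varepsilon$ driven by the reserve alone sweep area at a rate of order $\varepsilon\mu$. We obtain the larger rate $\varepsilon\sqrt\mu$ by also reshaping the plan.

Let $v,\hat u$ be inputs on an interval such that $w=\int(\hat u-v)$ vanishes at both ends, and let $\gamma$ be any primitive of $v$. The change of swept area is the bivector
$$\Delta=\tfrac12\int(\gamma+w)\wedge\hat u-\tfrac12\int\gamma\wedge v=\int\gamma\wedge\dot w+\tfrac12\int w\wedge\dot w. \tag{10}$$
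Scaling the interval by $h$ multiplies $w$ by $h$ and $\Delta$ by $h^2$.

**Lemma 5.** *Let $\mathcal O$ be a compact set of nondegenerate skew forms. There are $c,C,\mu_0>0$ with the following property. For every $\Omega\in\mathcal O$, every $\mu\in(0,\mu_0]$ and every measurable $v:[0,1]\to\mathbb U$, some $\hat u:[0,1]\to(1+\mu)\mathbb U$ satisfies $w(0)=w(1)=0$ and*
$$\|w\|_\infty\le C\sqrt\mu,\qquad \|\Delta\|\le C\mu,\qquad \Omega(\Delta)\ge c\mu .$$
*If $v$ is constant on one half of the interval, one can also ensure $\|w\|_\infty\le C\mu$.*

**Proof.** Put $s=\sqrt\mu$. Choose $r,c_0>0$ such that $\mathbb U$ contains the ball of radius $2r$ about the origin and $\|\Omega a\|\ge2c_0\|a\|$ for $\Omega\in\mathcal O$. Write $v=\sum_{i=1}^Q\alpha_i(t)u^i$, with measurable convex weights on the vertices $u^i$. For an interval $I$ define
$$S(I)=\Big\{i:\int_I\alpha_i\ge s\Big\}.$$

Let $P=\binom m2+1$. Divide $[0,1]$ into $4P$ equal parts. If some part has a strictly smaller set $S$, pass to that part and repeat. After at most $Q$ steps we reach an interval $I$ with $|I|\ge(4P)^{-Q}$ whose parts $I_1,\dots,I_{4P}$ all have the same set $S=S(I)$. We modify $v$ only on $I$. A small constant $\omega_0>0$ is fixed in Case 2.

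*Case 1: $\Omega(u^i,u^j)\ge\omega_0$ for some $i,j\in S$.* We change the time spent on these two vertices. For a unit vector $b\in\mathbb R^P$, set
$$(\theta_1,\dots,\theta_{4P})=(b_1,b_1,-b_1,-b_1,\ \dots,\ b_P,b_P,-b_P,-b_P).$$
Let $i_k=i$ for odd $k$ and $i_k=j$ for even $k$. On $I_k$ define
$$\phi=\frac{s\,\theta_k\,\alpha_{i_k}}{2\int_{I_k}\alpha_{i_k}},\qquad \dot\chi=\phi\,u^{i_k},$$
with $\chi=0$ at the left end of $I$. Since $|\phi|\le\alpha_{i_k}/2$, we have $v+\dot\chi\in(1+\phi)\mathbb U$.

The map $\tau(t)=t+\int^t\phi$ is a bi-Lipschitz bijection of $I$ with $\tau(t)-t=O(s)$. The curve $(\gamma+\chi)\circ\tau^{-1}$ has velocity $\hat u\in\mathbb U$. It has the same endpoints as $\gamma$ and stays within $O(s)$ of it.

The curve $\chi$ traces $P$ parallelograms with sides $\frac s2b_lu^i$ and $\frac s2b_lu^j$. Area does not depend on the parametrization, so
$$\Delta=\int_I\gamma\wedge\dot\chi+\frac\mu4\,u^i\wedge u^j .$$
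The first term is linear in $b$ and lies in a space of dimension $P-1$. Choose $b$ in its kernel. Then $\|\Delta\|\le C\mu$ and $\Omega(\Delta)\ge\omega_0\mu/4$.

*Case 2: $|\Omega(u^i,u^j)|<\omega_0$ for all $i,j\in S$.* Rescale $I$ to $[0,1]$. Take the primitive $\gamma$ with zero mean, and put $R=\int\|\gamma\|$ and $\bar v=\int v$. Since $\gamma$ is Lipschitz,
$$\|\gamma\|_\infty+\|\bar v\|\le C\sqrt R. \tag{11}$$
Let $a_0=\Omega\gamma/\|\Omega\gamma\|$, with $a_0=0$ where $\gamma=0$, and let $a=\frac12(a_0-\int a_0)$. Then
$$\|a\|_\infty\le1,\qquad \int a=0,\qquad \int\Omega(\gamma,a)\ge c_0R. \tag{12}$$

The input $v'=\sum_{i\in S}\alpha_iu^i$ is within $O(s)$ of $v$ in $L^1$. Its zero-mean primitive $\gamma'$ is uniformly within $O(s)$ of $\gamma$ and lies in the span of the $u^i$, $i\in S$. Thus $|\Omega(\gamma',v')|\le C\omega_0\|\gamma'\|$, where $C$ depends only on $\mathbb U$. Fix $\omega_0$ so small that
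$$\Big|\int\Omega(\gamma,v)\Big|\le\tfrac12rc_0R+Cs. \tag{13}$$
We distinguish three ranges of $R$, using a small constant $R_0$ and a large constant $K_1$.

*(a) $R\ge R_0$.* Take $\hat u=v+\mu ra\in(1+\mu)\mathbb U$. Then $w$ and $\Delta$ are $O(\mu)$. By (10) and (12), $\Omega(\Delta)\ge\mu rc_0R_0-C\mu^2$, which suffices for small $\mu$.

In the other two ranges $R<R_0$, and (11) gives $\|\bar v\|\le r$ if $R_0$ is small. We use
$$\hat u=(1-\vartheta)v+\vartheta(\bar v+ra)\in\mathbb U,\qquad 0\le\vartheta\le1. \tag{14}$$
For any zero-mean $a$ bounded by one, this input has $w=O(\vartheta)$ and $\Delta=O(\vartheta R+\vartheta^2)$.

*(b) $K_1s\le R<R_0$.* Take $\vartheta=\mu/R\le s/K_1$. By (10), (12), (13) and $\int\gamma=0$,
$$\Omega(\Delta)\ge\vartheta\big(\tfrac12rc_0R-Cs\big)-C\vartheta^2\ge\mu\Big(\tfrac12rc_0-\frac C{K_1}-\frac C{K_1^2}\Big).$$
This is at least $c\mu$ for large $K_1$.

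*(c) $R<\min\{K_1s,R_0\}$.* In (14), replace $a$ by $\dot o$, where $o$ is a unit-speed circle of length one starting at the origin. Its plane and orientation can be chosen so that $\frac12\int\Omega(o,\dot o)\ge c_1:=c_0/(2\pi)$. By (11), $w=\vartheta(ro+w')$, where $w'$ vanishes at both ends, is $O(\sqrt{R_0})$, and has bounded derivative. Hence
$$\Omega(\Delta)\ge\vartheta^2\big(r^2c_1-C\sqrt{R_0}\big)-CK_1s\vartheta .$$
Take $R_0$ small and $\vartheta=K_2s$ with $K_2$ large. Then $\Omega(\Delta)\ge c\mu$, and $\vartheta\le1$ for small $\mu_0$.

In both (b) and (c), $w=O(s)$ and $\Delta=O(\mu)$. This proves the first assertion.

Finally, let $v$ be constant on a half interval, and rescale that half to $[0,1]$. If $\|v\|\ge r$, then $R\ge r/4$, and the input in (a) works because it uses only (12). If $\|v\|<r$, let $w$ trace $\lfloor r/(2\mu)\rfloor$ pairs of circles $\mu o$ and $-\mu o$ at a constant speed, which is at most $r$. Then $\hat u\in\mathbb U$ and $w=O(\mu)$. Since $\int w=0$, the first term on the right of (10) vanishes. The second is $O(\mu)$, and its $\Omega$-value is at least $c\mu$. ∎

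The controller applies this lemma on successive windows of length $h$.

**Algorithm 2** (Area correction).

1. At the start of a window, compute $b=G^+(z)e$ and $e_\perp=e-G(z)b$.
2. Set $\ell=-e_\perp/\|e_\perp\|$. If $e_\perp=0$, take any unit $\ell$ with $G(z)^{\mathrm T}\ell=0$.
3. Obtain $\hat u$ from Lemma 5, rescaled to the window, with the form $\Omega_{z,\ell}$ and the reserve $\mu/2$.
4. Apply $u=\hat u-b/h$ during the window and return to step 1.

**Lemma 6.** *Consider a window $[0,h]$ with $\|e(0)\|\le h\le c$ and $\eta\le1$. Define the linear map $B$ on bivectors by $B(a\wedge a')=[g_a,g_{a'}](z(0))$. Then $\|e\|_\infty\le C(\|e(0)\|+h\eta+\|w\|_\infty)$, and*
$$e(h)=e_\perp+B\Delta+O\big(h\|e(0)\|+h\eta+h^2\|w\|_\infty\big).$$

**Proof.** Let $\hat x$ be the undisturbed solution from $z(0)$ with input $\hat u$. Grönwall's inequality gives $x-\hat x=O(\|e(0)\|+h\eta)$ and
$$x(h)-\hat x(h)=e(0)-G(z(0))b+O(h\|e(0)\|+h\eta).$$
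Applied to $\hat x-z-G(z)w$, it also gives $\hat x-z=O(\|w\|_\infty)$.

Expand $\hat x(h)$ and $z(h)$ in iterated integrals of their inputs. Since $w(h)=0$, the first-order terms agree, and so do the symmetric parts of the second-order terms. The skew parts differ by $B\Delta$. The remainder for $z$ is a sum of terms
$$\iiint_{0<t_1<t_2<t_3<h}\varphi_{ijk}(z(t_1))\,v_i(t_1)v_j(t_2)v_k(t_3)$$
with smooth $\varphi_{ijk}$.

Replacing $z$ by $\hat x$ changes such a term by $O(h^3\|w\|_\infty)$. Replacing one factor $v$ by $\hat u$ changes it by an integral $\int_0^h\dot w_i\,\psi$ with $\dot\psi=O(h)$. After integration by parts, this is $O(h^2\|w\|_\infty)$. ∎

**Theorem 3.** *Let $f=0$, $m<n$ and $\operatorname{int}\mathbb X\ne\emptyset$, and put*
$$\Psi=\min\{\varepsilon,\ \mu\delta+\varepsilon\sqrt\mu\,\}.$$
*There are $c,C,\mu_0>0$ such that (i) and (ii) hold for all $\delta\ge0$ and $0<\varepsilon\le\mu\le\mu_0$.*

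*(i) $\eta^*_\delta(\varepsilon,\mu)\le C\Psi$.*

*(ii) If the system is strongly bracket generating on $\mathbb X$, then $\eta^*_\delta(\varepsilon,\mu)\ge c\Psi$, and Algorithm 2 attains this bound. In particular, $r_0(\eta)\asymp\eta^{2/3}$.*

*(iii) If the system is not strongly bracket generating at some interior point of $\mathbb X$, there is a symmetric polytope $\mathbb U$ for which no such lower bound holds.*

**Proof.** (i) Take a plan at rest at $z$, a unit $\ell$ with $G(z)^{\mathrm T}\ell=0$, and $d=\eta\ell$. Then $\ell^{\mathrm T}\dot e\ge\eta-C\varepsilon$ for all time, so
$$\eta^*_\delta\le C\varepsilon. \tag{15}$$
After dividing a tolerable $\eta$ by a constant, we may thus assume $\eta\le\varepsilon$.

We need the polygons of Lemma 2 with uniform constants. Consider the locally compact space
$$\Sigma=\{(z,\ell):\ z\in\operatorname{int}\mathbb X,\ \|\ell\|=1,\ G(z)^{\mathrm T}\ell=0\}.$$
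Let $\Sigma_j$ consist of the points where Lemma 2, for $\Omega_{z,\ell}$ and $\bar v=0$, has a solution with $\|p_*\|_\infty\le j$ and with all pieces of $v_*$ in $[0,1]$ of length at least $1/j$. These sets cover $\Sigma$. They are closed, since such solutions have parameters in a compact set. By Baire's theorem, some $\Sigma_j$ contains a neighborhood in $\Sigma$ of a point $(z_0,\ell_0)$. Fix this $j$.

Put $h_1=j\delta+\varepsilon/\sqrt\mu$. It remains to show that $\eta\le C\mu h_1$. If $h_1$ exceeds a small constant, this follows from (15) and $\varepsilon\le\mu$. Otherwise choose $h\in[h_1,2h_1]$ with $1/h$ an integer.

Suppose $(z_k,\ell_k)\in\Sigma_j$, and take the corresponding $v_*,p_*$. On $[k,k+1]$ set
$$v(t)=v_*(t/h),\qquad \hat p(t)=h\,p_*(t/h),\qquad d=-\eta\ell_k,$$
and start $(z,\lambda)$ from $(z_k,\ell_k)$. All pieces of $v$ have length at least $h/j\ge\delta$.

The pair $(z,\lambda)$ obeys a driftless system whose input has a primitive of size $O(h)$. Integration by parts gives $(z,\lambda)=(z_k,\ell_k)+O(h)$ on $[k,k+1]$. By (4),
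$$\frac d{dt}(p-\hat p)=(\Omega_{z,\lambda}-\Omega_{z_k,\ell_k})v=O(h).$$
As $p(k)=0$, we obtain $\|p-\hat p\|_{BV}=O(h)$.

Let $z_{k+1}=z(k+1)$, and let $\ell_{k+1}$ be the normalized projection of $\ell_k$ onto $\ker G(z_{k+1})^{\mathrm T}$. It differs from $\ell_k$ and from $\lambda(k+1)$ by $O(h)$. Lemma 1(iii), with at most $j/h$ pieces, yields
$$\ell_{k+1}^{\mathrm T}e(k+1)-\ell_k^{\mathrm T}e(k)\le-\frac\eta2+C\Big(\mu h+\varepsilon h+\frac{\varepsilon^2}h+\varepsilon\mu\Big)\le-\frac\eta2+C\mu h .$$
The last step uses $\varepsilon\le\mu$ and $h\ge\varepsilon/\sqrt\mu$.

Each step moves $(z_k,\ell_k)$ by $O(h)$. The construction therefore stays in the chosen neighborhood, with $z\in\mathbb X$, for at least $c/h$ steps. Summing, and using $e(0)=0$ and $\|e\|\le\varepsilon$, gives $\eta\le C\mu h+C\varepsilon h\le C\mu h_1$.

(ii) The forms $\Omega_{z,\ell}$ with $z\in\mathbb X$, $\|\ell\|=1$ and $G(z)^{\mathrm T}\ell=0$ make up a compact set of nondegenerate forms. For a small constant $\kappa$, consider either of the window lengths
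$$h=\kappa\varepsilon/\sqrt\mu,\qquad h=\kappa\min\{\delta,\varepsilon/\mu\},$$
the second only when $\delta>0$. With the second, a window contains at most one switch, so the last assertion of Lemma 5 applies. Put $q=\mu h^2$. In both cases $h\le\kappa$, $q\le\kappa^2\varepsilon$, and
$$\|w\|_\infty\le C\kappa\varepsilon,\qquad \|B\Delta\|\le C_2q,\qquad \ell^{\mathrm T}B\Delta\ge c_2q,$$
with $c_2,C_2$ independent of $\kappa$.

Let $\eta\le\kappa\mu h$ and $M=\max\{C_2^2/c_2,\ C_2+c_2\}$. We show by induction that $\|e\|\le Mq$ at the window ends. Since $e_\perp=-\|e_\perp\|\ell$,
$$\|e_\perp+B\Delta\|^2\le\|e_\perp\|^2-2c_2q\|e_\perp\|+C_2^2q^2\le(M-c_2/2)^2q^2 .$$
The second inequality holds at $\|e_\perp\|=0$ and at $\|e_\perp\|=Mq$, and hence between them by convexity. Because $\varepsilon\le\mu$, the remainder in Lemma 6 is at most $C\kappa(M+1)q$. For small $\kappa$ this is below $c_2q/2$, which completes the induction.

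Within a window, Lemma 6 gives $\|e\|\le C(M+1)\kappa\varepsilon$, and we have $\|b/h\|\le CM\kappa\mu$. So (2) holds for small $\kappa$. On a last incomplete window, use $u=v$. Choosing the larger of the two window lengths gives
$$\eta^*_\delta\ge\kappa^2\max\big\{\varepsilon\sqrt\mu,\ \min\{\mu\delta,\varepsilon\}\big\}\ge\kappa^2\Psi/2 .$$
Together with (i), this gives $\eta_0^*(s,s)\asymp s^{3/2}$, and hence $r_0(\eta)\asymp\eta^{2/3}$.

(iii) Let $(z_0,\ell)\in\Sigma$ and $a\ne0$ satisfy $\Omega_{z_0,\ell}\,a=0$. Choose a symmetric polytope with $\pm a$ among its vertices. Alternate $a$ and $-a$, each for a time $h\asymp\sqrt\varepsilon$, with $1/(2h)$ an integer. Then $(z,\lambda)$ is periodic and stays within $O(h)$ of $(z_0,\ell)$, so $\dot p=O(h)$ by (4).

Apply Lemma 1(iii) with $\hat p=0$ and $d=-\eta\ell$, and sum over arbitrarily many unit intervals. This gives
$$\eta_0^*\le C\Big(\varepsilon h+\frac{\varepsilon^2}h+\varepsilon\mu\Big)\le C\varepsilon(\sqrt\varepsilon+\mu).$$
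For $\varepsilon=\mu^2$ and $\delta=0$, the right side is $O(\sqrt\mu\,\Psi)$. ∎

## 6 Examples

In all examples $\mathbb X$ has nonempty interior and $\eta$ is small.

*Unicycle.* The robot of [1] has $g_1=(\cos\theta,\sin\theta,0)$, $g_2=(0,0,1)$ and a diamond-shaped input set. The fields $g_1,g_2,[g_1,g_2]$ are independent, so it is strongly bracket generating.

It also passes the test of Corollary 2. The lateral direction comes from $[g_v,g_i]$ when $v\ne0$, and from $L(0)=\mathbb R^2$ at rest. Corollary 1 therefore gives full-pose tracking through stops and reversals, with the planning domain $(1-O(\eta))\mathbb U$. By Theorem 3, uniformly in $\delta\in[0,1]$,
$$r_\delta(\eta)\asymp\min\{\eta/\delta,\ \eta^{2/3}\}.$$
For this robot the disturbances in the proof of Theorem 3(i) are pure sideslip. The lower bound on $r_\delta$ thus holds within the disturbance model of [1].

*Unicycle with a lift.* Add a state $\dot x_4=u_3$. If $u_3$ has its own bound, the rank test still holds, and $r_\delta(\eta)=O(\eta)$ for every $\delta>0$. Now impose the shared budget $|u_1|+|u_2|+|u_3|\le1$. At the vertex $v=(0,0,1)$, we have $L(v)=\{0\}$ and $g_v$ commutes with every $g_i$. The test fails, and $r_\delta(\eta)\ge c\sqrt\eta$ for each small $\delta$. The shape of the input set alone can therefore change the exponent.

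*Cars and trailers.* For a driftless system with two inputs and at least four states, the fields $g_1,g_2,[g_1,g_2]$ cannot span the state space. A plan at rest then has a constant critical costate, so $r_\delta(\eta)\ge c\sqrt\eta$ for every $\delta$.

## 7 Conclusion

For smooth control-affine systems with independent input fields, polytopic inputs and plans with a dwell time in a compact region, we characterized when tube and reserve can be proportional to the disturbance. When they cannot, the loss is at least a square root. For arbitrary plans, linear scaling requires the ordinary linearization to be stabilizable in the interior of the region. For driftless strongly bracket generating systems, we found the optimal trade-off between radius, reserve and dwell time when $\varepsilon\le\mu\ll1$.

The results concern small disturbances, and the controllers use exact state measurements, preview and fast inputs. We have not determined the optimal constants, the sharp trade-off for $\mu\ll\varepsilon$, or the exact exponents in case (ii) of Theorem 1.
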